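# OPTIMIZATION OF FUNCTIONALS OF DISTRIBUTIONS WITH ONE CUTTING PLANE PER ITERATION: SHARP WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaivoronski's method minimizes a nonlinear functional of a distribution under $m$ linear constraints, making only one cutting-plane iteration per linearization step. We find its worst-case rate for each fixed $m\ge2$, assuming bounded data, a derivative which is Lipschitz in total variation, and a strictly feasible start. With suitable preassigned bounds on the stepsizes, $N$ iterations give an error $O(N^{-2/(m+1)})$ for convex functionals and a best stationarity gap $O(N^{-2/(m+3)})$ without convexity. Neither exponent can be improved. For every $N$ and every preassigned sequence of positive stepsize bounds, exact line search included, we construct problems which attain these orders. In these examples every subproblem of the first $N$ iterations has a unique solution.

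## 1. INTRODUCTION

This paper determines how fast a method of Gaivoronski [1] solves the problem

$$\min_{H\in G}\Psi(H),\qquad G=\Big\{H:\int_X f^i(x)\,dH(x)\le0,\ i=1,\dots,m\Big\},\tag{1}$$

where $H$ is a probability distribution on a compact set $X$. Let $f^0(x,H)$ denote the derivative of $\Psi$. We measure accuracy by the error and by the stationarity gap:

$$\Delta(H)=\Psi(H)-\inf_G\Psi,\qquad \Gamma(H)=\sup_{H'\in G}\int_X f^0(x,H)\,d(H-H').\tag{2}$$

If every linearized problem is solved exactly, the Frank–Wolfe method gives $\Delta=O(1/N)$ in the convex case [3,4] and a best gap $O(N^{-1/2})$ in general [5]. In (1), however, each linearized problem is itself a moment problem. The distinctive idea of [1] is to follow its moving solution by a single iteration of Kelley's cutting-plane method [6] per step, keeping all the points found so far. Convergence is established in [1] by compactness, and nonlinear constraints are treated in [2]. We know of no estimate of the rate.

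Two kinds of lower bound are related to this question. Jaggi [3] and Lan [7] showed that methods which add one point per step cannot in general do better than $1/N$. This bound does not involve $m$. Nemirovski showed that Kelley's method can spend exponentially many iterations cutting small caps off a ball (see [8, Chapter XV] and the variant in [9, Section 3.3.2]). There the objective is fixed, and the slow run comes from an unfavourable choice among many minimizers of the model.

We show, for $m\ge2$ and under assumptions A1–A3 below, that the best worst-case rates obtainable with preassigned positive stepsize bounds are

$$N^{-2/(m+1)}\ \text{ for }\Delta\ \text{(convex case)},\qquad N^{-2/(m+3)}\ \text{ for the best }\Gamma\ \text{(general case)}.$$

Thus the usual iteration counts $\varepsilon^{-1}$ and $\varepsilon^{-2}$ are both *multiplied* by $\varepsilon^{-(m-1)/2}$, although no cut is ever discarded. The main result is the lower bound, Theorem 2. It holds however ties are broken, because the nonlinearity of $\Psi$ can be used to lead the unique multipliers along a prescribed path.

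Section 2 describes the method and Section 3 gives the upper bounds. The examples are built in Sections 4 and 5.

## 2. THE METHOD AND THE CLASS OF PROBLEMS

We write $f=(f^1,\dots,f^m)$, $|\cdot|$ for the Euclidean norm, and $[x]$ for the unit mass at $x$. The total variation norm is $\|\cdot\|_1$, so that $\|H-H'\|_1\le2$. We make the following assumptions.

**A1.** The set $X$ is compact. The functions $f^i$ and $f^0(\cdot,H)$ are continuous and bounded in absolute value by 1.

**A2.** For any distributions $H,H'$ and $H_\alpha=H+\alpha(H'-H)$, $0\le\alpha\le1$,

$$\frac{d}{d\alpha}\Psi(H_\alpha)=\int_X f^0(x,H_\alpha)\,d(H'-H),\qquad |f^0(x,H)-f^0(x,H')|\le\|H-H'\|_1 .$$

**A3.** The initial distribution $H^1$ is concentrated on a set $X_0$ of $m+1$ points, and $\int f^i\,dH^1\le-\gamma<0$ for $i=1,\dots,m$.

Up to normalization, these are essentially the hypotheses of [1, Theorem 5] without convexity. The method, called Algorithm 1a in [1], is as follows.

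**Algorithm 1**

Fix $u^1\ge0$ and stepsize bounds $\beta_s\in(0,1]$. At iteration $s$ put

$$c_s(x)=f^0(x,H^s),\qquad L_s(x,u)=c_s(x)+u\cdot f(x),$$

and carry out three operations.

(i) Find $x^s$ minimizing $L_s(x,u^s)$ over $X$, and put $X_s=X_{s-1}\cup\{x^s\}$.

(ii) Find $\bar H^s$ minimizing $\int c_s\,dH$ over those $H\in G$ which are concentrated on $X_s$. Find a solution $u^{s+1}$ of the dual linear program $\max_{u\ge0}\min_{x\in X_s}L_s(x,u)$. Denote the common optimal value by $\lambda_s$.

(iii) Find $\alpha_s$ minimizing $\Psi(H^s+\alpha(\bar H^s-H^s))$ over $[0,1]$, and put

$$\rho_s=\min\{\alpha_s,\beta_s\},\qquad H^{s+1}=(1-\rho_s)H^s+\rho_s\bar H^s .$$

In [1] the bounds satisfy $\beta_s\to0$ and $\sum\beta_s=\infty$. We do not require this, so exact line search ($\beta_s\equiv1$) is included.

## 3. UPPER BOUNDS ON THE RATE OF CONVERGENCE

We begin with a packing estimate. The device of moving points outward along normals is taken from Dudley [10] and Bronshtein and Ivanov [11].

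**Lemma 1**

Let $m\ge2$ and $\varepsilon>0$. Let $w_1,\dots,w_J,g_1,\dots,g_J\in R^m$ have norms at most $R$ and satisfy

$$g_s\cdot(w_t-w_s)\ge\varepsilon\quad(s<t),\qquad g_s\cdot(w_t-w_s)\ge-\varepsilon/4\quad(s>t).$$

Then $J\le1+C\varepsilon^{-(m-1)/2}$, where $C$ depends only on $m$ and $R$.

**Proof**

For $s<J$ we have $|g_s|\ge\varepsilon/(2R)$. Group these indices by the condition $\kappa/2<|g_s|\le\kappa$, where $\kappa=R,R/2,\dots$. In a nonempty group put $h=\varepsilon/\kappa\le2R$ and $n_s=-g_s/|g_s|$. For $s<t$ in the group,

$$n_s\cdot(w_t-w_s)\le-h,\qquad n_t\cdot(w_s-w_t)\le h/2,$$

and hence $(n_s-n_t)\cdot(w_s-w_t)\ge h/2$.

Put $r=\sqrt{2Rh}$, so that $h\le r\le2R$. Since $|a+b|^2\ge4a\cdot b$, the points $w_s+4Rn_s$ are at least $2r$ apart. Their distances from the convex hull of the points $w_t$ of the group lie in $[4R-h/2,\,4R]$. The disjoint open balls of radius $r$ around them therefore lie in the shell where this distance is between $4R-3r/2$ and $4R+r$.

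By Steiner's formula the shell has volume $O(r)$. The group thus has $O(r^{1-m})=O((\kappa/\varepsilon)^{(m-1)/2})$ members. Since $m\ge2$, the sum over $\kappa$ converges. ∎

In the rest of this section, $C$ denotes constants depending only on $m$ and $\gamma$. Put

$$\varphi_s(u)=\min_{x\in X}L_s(x,u),\qquad z_s=\inf_{H\in G}\int c_s\,dH,\qquad \varepsilon_s=\lambda_s-\varphi_s(u^{s+1}).$$

Weak duality gives

$$\lambda_s-\varepsilon_s=\varphi_s(u^{s+1})\le z_s\le\lambda_s .\tag{3}$$

**Lemma 2**

Let $m\ge2$ and let A1–A3 hold. For any finite interval $I$ of indices and any $\varepsilon>0$,

$$\#\{s\in I:\varepsilon_s>\varepsilon\}\le C\Big(1+\sum_{s\in I}\beta_s\Big)\varepsilon^{-(m+1)/2}.$$

**Proof**

1. We have $-1\le\lambda_s\le\int L_s(x,u^{s+1})\,dH^1\le1-\gamma\sum_iu_i^{s+1}$. Hence $\sum_iu_i^{s+1}\le2/\gamma$ and $\varepsilon_s\le2+2/\gamma$. By dyadic summation it suffices to count the indices with $\varepsilon<\varepsilon_s\le2\varepsilon$, where $\varepsilon\le2+2/\gamma$.

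2. Put $\eta=\varepsilon/20$. Since $|c_{s+1}-c_s|\le2\beta_s$, we can divide $I$ into at most $1+2\eta^{-1}\sum_I\beta_s$ subintervals, on each of which any two functions $c_s$ differ by at most $\eta$. Fix a subinterval and one of its cost functions $c$, and let $\varphi,z$ correspond to $c$.

   Disregard the last index of the subinterval. For the other indices being counted, put
$$w_s=u^{s+1},\qquad g_s=f(x^{s+1}),\qquad \ell_s(u)=c(x^{s+1})+u\cdot g_s .$$
   Then
$$\ell_s\ge\varphi,\qquad \ell_s(w_s)\le\varphi(w_s)+2\eta,\qquad \ell_s(w_t)\ge\varphi(w_t)+\varepsilon-2\eta\quad(s<t).$$
   The second inequality comes from operation (i) of iteration $s+1$. The third holds because $x^{s+1}\in X_t$ and $\varepsilon_t>\varepsilon$.

3. By (3), all values $\varphi(w_s)$ lie in $[z-42\eta,\,z]$. Divide the indices into 42 classes in which these values differ by at most $\eta$. Within a class, $g_s\cdot(w_t-w_s)=\ell_s(w_t)-\ell_s(w_s)$ is at least $15\eta$ for $s<t$ and at least $-3\eta$ for $s>t$.

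   Lemma 1 now shows that each subinterval contributes at most $C\varepsilon^{-(m-1)/2}$ indices. Multiplying by the number of subintervals gives the result, since $\varepsilon$ is bounded. ∎

**Theorem 1**

Let $m\ge2$, let A1–A3 hold, and let ties in Algorithm 1 be broken arbitrarily. Then for every $N\ge1$:

1. If $\Psi$ is convex and $\beta_s=2/(s+1)$, then $\Delta(H^{N+1})\le CN^{-2/(m+1)}$.

2. If $\beta_s=s^{-(m+1)/(m+3)}$, then $\min_{s\le N+1}\Gamma(H^s)\le CN^{-2/(m+3)}$.

**Proof**

Write $\Delta_s=\Delta(H^s)$ and $\Gamma_s=\Gamma(H^s)$. The distribution $H^s$ is feasible in operation (ii), so (3) gives $\int c_s\,d(H^s-\bar H^s)\ge(\Gamma_s-\varepsilon_s)_+$. The step $\rho_s$ is at least as good as the step $\beta_s$. By A2,

$$\Psi(H^{s+1})\le\Psi(H^s)-\beta_s(\Gamma_s-\varepsilon_s)_++2\beta_s^2 .\tag{4}$$

We use this on $I=\{t,\dots,2t-1\}$.

1. Here $1/t\le\beta_s\le2/t$ on $I$, and $\Gamma_s\ge\Delta_s$ by convexity. Take $\varepsilon=At^{-2/(m+1)}$ with $A=A(m,\gamma)$ large. By Lemma 2, at least $3t/4$ indices of $I$ have $\varepsilon_s\le\varepsilon$.

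   By (4), the quantity $(\Delta_s-\varepsilon)_+$ is multiplied by at most $1-1/t$ at these indices and by at most 1 at the others, with an additive error of at most $8/t^2$ each time. Hence
$$\Delta_{2t}\le e^{-3/4}\Delta_t+\varepsilon+8/t\le\tfrac12\Delta_t+Ct^{-2/(m+1)}.$$
   Since $\Delta_1\le2$ and $\frac12<2^{-2/(m+1)}$, induction gives the bound at powers of two. The general case follows because $\Delta_s$ is nonincreasing when $\Psi$ is convex.

2. Put $\theta=2/(m+3)$, so that $t^{\theta-1}/2\le\beta_s\le t^{\theta-1}$ on $I$. For $\varepsilon=At^{-\theta}$ with $A$ large, Lemma 2 gives at least $t/2$ indices with $\varepsilon_s\le\varepsilon$. Values of $\Psi$ differ by at most 2, so summing (4) yields
$$\tfrac14t^\theta\big(\min_I\Gamma_s-\varepsilon\big)\le2+2t^{2\theta-1}\le4 .$$
   Take $t=\lceil N/2\rceil$. ∎

## 4. AN AUXILIARY PROCESS ON THE SIMPLEX

The examples work as follows. To reach accuracy of order $\delta$, the method must find about $\delta^{-1}$ useful points, or $\delta^{-2}$ in the nonconvex case. Between discoveries we lead its multipliers through about $\delta^{-(m-1)/2}$ positions on a paraboloid. At each position, operation (i) returns a point which never receives any mass. This section describes the motion of the masses of the useful points.

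Fix $m\ge2$, $N\ge1$ and $\beta_1,\dots,\beta_N\in(0,1]$, and put $\beta_{N+1}=1$. Let $\nu=1$ for the convex example and $\nu=2$ for the nonconvex one. Define

$$K=\big\lceil3000(N+1)^{2/(m-1+2\nu)}\big\rceil,\quad \delta=\frac1K,\quad n=4K^2,\quad \omega=\frac{\nu-1}{4n}.\tag{5}$$

For $p=(p_0,\dots,p_n)$ put

$$P_l=\sum_{i\ge l}p_i,\qquad W(p)=\omega\sum_{l=1}^nP_l^2,\qquad \|p\|^2=|p|^2+W(p).$$

Let $h$ be the convex function with $h(0)=0$ and $h'(t)=\max\{-\delta,\min\{t,\delta\}\}$, and let

$$\psi(p)=\tfrac12p_0+\tfrac12\big(|p|^2-W(p)\big)+\sum_{i=1}^{n-1}h(p_i-p_{i+1}).\tag{6}$$

The term $|p|^2$ is the example of [3,7]. The coupling of neighbours is a truncated form of the one in Nesterov's tridiagonal example [9].

Let $e_0,\dots,e_n$ be the unit vectors. Let $S_j$ be the set of probability vectors with $p_i=0$ for $i>j$. We split $\psi=\psi_1+\psi_2$, where

$$\psi_1=\tfrac12p_0+\tfrac14\|p\|^2+\sum_{i=1}^{n-1}h(p_i-p_{i+1}),\qquad \psi_2=\tfrac14\big(|p|^2-3W(p)\big).$$

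If $p\in S_n$ and $d=e_i-p\ne0$, every tail sum of $d$ is at most $1-p_i\le|d|$ in absolute value. Hence $W(d)\le|d|^2/4$, and

$$\psi_2(e_i-p)>0 .\tag{7}$$

In particular, $\psi$ is strictly convex on the segment from $p$ to $e_i$.

The gradient $y=y(p)$ of $\psi$ has components

$$y_0=\tfrac12+p_0,\qquad y_i=p_i+h_i-h_{i-1}-Y_i\quad(i\ge1).\tag{8}$$

Here $h_i=h'(p_i-p_{i+1})$ for $1\le i<n$, $h_0=h_n=0$, and $Y_i=\omega\sum_{l=1}^iP_l$. On $S_n$ we have $h_i\le p_i$, $-h_{i-1}\le p_i$ and $0=Y_0\le Y_1\le\dots\le Y_n\le\frac14$. Put $\mu_j=\min\{y_1,\dots,y_j\}$, with $\mu_0=+\infty$.

**Lemma 3**

There is a function $D\ge\mu_n$ on $S_n$, Lipschitz with constant 25 in the norm $\|\cdot\|$, such that the following hold for all $j\le n-2$ and $p\in S_j$.

1. We have $y_{j+1}\le y_i\le0$ for all $i>j$. If $j\ge K$, then $\mu_j\le4\delta$ and $\mu_j-y_{j+1}\le5\delta$.

2. If $j\ge K$ and $y_{j+1}<\mu_j$, then $D(p)=\mu_j$.

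3. If $\nu=1$, then $\psi(p)\ge1/(2j+2)$. If $\nu=2$, then $y\cdot p-y_n\ge3\delta/256$.

**Proof**

1. By (8), $y_{j+1}=-h_j-Y_j$ with $0\le h_j\le\min\{p_j,\delta\}$, and $y_i=-Y_j$ for $i\ge j+2$. For $k\ge K$, some index $i\in(k-K,k]$ has $p_i\le\delta$. For this index $Y_k-Y_i\le\omega K\le\delta$. Therefore
$$\mu_k+Y_k\le4\delta\qquad(k\ge K),\tag{9}$$
   and statement 1 follows.

2. Put $T_k=\max_{i>k}p_i+Y_n-Y_k$, with $T_n=0$, and define
$$D(p)=\max_{K\le k\le n}(\mu_k-13T_k).$$
   The term $k=n$ gives $D\ge\mu_n$. By the Cauchy–Schwarz inequality, $Y_k$ and $Y_n-Y_k$ have Lipschitz constant $\frac12$. Thus $\mu_k$, $T_k$ and $D$ have Lipschitz constants $\frac{11}2$, $\frac32$ and 25.

   Suppose that $j\ge K$ and $y_{j+1}<\mu_j$. For $k\ge j$ we have $T_k=0$, so the largest of these terms is $\mu_j$. Now let $K\le k<j$ and write $T=T_k$. Then
$$-T\le y_{j+1}+Y_k<\mu_j+Y_k\le y_{k+1}+Y_k\le2T-h_k ,$$
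   so that $h_k<3T$.

   If $3T\le\delta$, this implies $p_k-p_{k+1}<3T$. Hence $p_k<4T$ and $\mu_k+Y_k\le y_k+Y_k\le3p_k\le12T$. If $3T>\delta$, then $\mu_k+Y_k\le12T$ follows from (9). In both cases $\mu_k-13T\le-T-Y_k<\mu_j$. Therefore $D(p)=\mu_j$.

3. If $\nu=1$, then $\psi(p)\ge|p|^2/2\ge1/(2j+2)$. If $\nu=2$, then $y_n=-\omega\sum P_l$, and so
$$y\cdot p-y_n\ge|p|^2+\omega\sum_{l=1}^nP_l(1-P_l).$$
   If at least $K$ of the numbers $P_l$ lie in $[\frac14,\frac34]$, the second term is at least $3\omega K/16=3\delta/256$. Otherwise a block of at most $K$ consecutive coordinates carries mass greater than $\frac12$, and $|p|^2\ge\delta/4$. ∎

We next choose the positions of the multipliers. Let $V$ be a maximal subset of $\{0\}\cup(0,1]^{m-1}$ which contains 0 and satisfies

$$|v-v'|^2\ge160(m-1)\delta\qquad\text{for distinct }v,v'\in V.\tag{10}$$

The balls of radius $\sqrt{160(m-1)\delta}$ centred in $V$ cover $(0,1]^{m-1}$. Each has volume at most $(320\pi e\delta)^{(m-1)/2}$. Hence $M=\#V\ge(K/3000)^{(m-1)/2}$, and (5) gives

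$$K^\nu M\ge N+1 .\tag{11}$$

**Algorithm 2 (auxiliary process)**

Start with $p^1=e_0$, $v^1=0$ and $j=0$. For $s=1,\dots,N+1$, put $y^s=y(p^s)$ and do the following.

(i) Call step $s$ a *delay* if $j\ge K$, $y^s_{j+1}<\mu_j(p^s)$, and some nonzero element of $V$ has not been chosen since $j$ last changed. In this case choose such an element as $v^{s+1}$ and leave $j$ unchanged.

(ii) Otherwise call the step *ordinary*. Put $v^{s+1}=0$, and increase $j$ by one if $y^s_{j+1}<\mu_j(p^s)$.

(iii) Let $j_s$ be the resulting value of $j$, and put $\mu^s=\mu_{j_s}(p^s)$. Choose $i_s\in\{1,\dots,j_s\}$ with $y^s_{i_s}=\mu^s$. Let $\rho_s$ minimize $\psi(p^s+\rho(e_{i_s}-p^s))$ over $[0,\beta_s]$, and put $p^{s+1}=(1-\rho_s)p^s+\rho_se_{i_s}$.

**Lemma 4**

For every $s\le N+1$:

1. We have $p^s\in S_{j_s}$, $j_s\le2K^\nu\le n-2$ and $\mu^s\le4\delta$.

2. At an ordinary step, $\mu^s=\mu_n(p^s)$. At a delay,
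$$\mu^s=D(p^s),\qquad \mu^s-5\delta\le y^s_{j_s+1}=\mu_n(p^s)<\mu^s .$$

3. We have $0<\rho_s<1$. Thus the numbers $p_0^s$ are positive and strictly decreasing.

**Proof**

Every increase of $j$ from a value at least $K$ is preceded by $M-1$ delays at that value. Hence $(j_s-K)M\le N+1$, and (11) gives $j_s\le2K^\nu$. The rest of statements 1 and 2 follows from the construction and Lemma 3.

Suppose inductively that $p_0^s>0$. The derivative of $\psi$ at $p^s$ in the direction $e_{i_s}-p^s$ is

$$\mu^s-y^s\cdot p^s\le p_0^s(\mu^s-y_0^s)<0 .$$

At the point $e_{i_s}$, formula (8) shows that $y_{i_s}\ge\frac34$ and that all other components are at most $\frac12$. The derivative there in the same direction is therefore positive. Since $\psi$ is convex on the segment, $0<\rho_s<1$. ∎

## 5. PROBLEMS ON WHICH THE UPPER BOUNDS ARE ATTAINED

We use the interpolation theorem of Taylor, Hendrickx and Glineur [12, Corollary 1]. Let finitely many points $Z^s$ of a Euclidean space, numbers $F_s$ and linear forms $g^s$ satisfy

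$$F_t-F_s-g^s(Z^t-Z^s)\ge\frac1{2\Lambda}\|g^t-g^s\|_*^2\qquad\text{for all }s,t,\tag{12}$$

where $\|\cdot\|_*$ is the dual norm. Then there is a convex function $F$ on the whole space, with $\Lambda$-Lipschitz derivative, such that $F(Z^s)=F_s$ and $F'(Z^s)=g^s$.

**Theorem 2**

There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $N\ge1$ and $\beta_1,\dots,\beta_N\in(0,1]$ be given. Then there are two problems, each with finite $X$ and satisfying A1–A3 with $\gamma=1$, on which Algorithm 1 with $u^1=0$ behaves as follows.

1. In both problems $x^s$, $\bar H^s$, $u^{s+1}$ and $\alpha_s$ are uniquely determined for all $s\le N$.

2. In the first problem $\Psi$ is convex and $\Delta(H^{N+1})\ge cN^{-2/(m+1)}$.

3. In the second problem $\min_{s\le N+1}\Gamma(H^s)\ge cN^{-2/(m+3)}$.

**Proof**

Run Algorithm 2 with $\nu=1$ or $\nu=2$. Then take a small number $\tau>0$. Only finitely many conditions will be imposed on it, and each holds for all sufficiently small $\tau$. The functional is normalized in the last step.

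**1. The points and the constraints.** Each point of $X$ has a label, a constraint vector $f$ and an offset $\sigma$. We write $\mathbf 1=(1,\dots,1)\in R^m$.

| Point | Label | $f$ | $\sigma$ |
|---|---|---|---|
| $b$ | $0$ | $-\mathbf 1$ | $0$ |
| $a_i$, $1\le i\le n$ | $i$ | $-\tau^3\mathbf 1$ | $0$ |
| $q_l$, $1\le l\le m$ | $*$ | $\tau^2$ times the $l$-th unit vector | $0$ |
| $d_s$, one for each delay $s$ | $j_s+1$ | $(-v^s,\frac12)$ | $\lvert v^s\rvert^2/(32(m-1))$ |

Take $X_0=\{b,q_1,\dots,q_m\}$ and $H^1=[b]$. Then A3 holds with $\gamma=1$. For $v\in V$ put

$$u(v)=\frac{(v,\ |v|^2)}{16(m-1)} .$$

The components of $u(v)$ have sum at most $\frac18$, and they are all positive if $v\ne0$. Moreover,

$$\sigma(d_s)+u(v)\cdot f(d_s)=\frac{|v-v^s|^2}{32(m-1)}.\tag{13}$$

This is zero for $v=v^s$, and by (10) it is at least $5\delta$ for every other $v\in V$.

**2. The intended run.** For $s\le N+1$ put $u^s=u(v^s)$ and $u^{s+1}=u(v^{s+1})$, and let

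$$x^s=a_{i_s},\qquad \bar H^s=[a_{i_s}]\qquad\text{at an ordinary step},$$

$$x^s=d_s,\qquad \bar H^s=\frac{[a_{i_s}]+\tau\sum_l[q_l]}{1+m\tau}\qquad\text{at a delay}.$$

In both cases $\bar H^s\in G$, and at a delay $\int f\,d\bar H^s=0$. Define $H^{s+1}=(1-\rho_s)H^s+\rho_s\bar H^s$ with the steps $\rho_s$ of Algorithm 2. Since $i_s=j_s$ whenever $j$ increases,

$$X_s=X_0\cup\{a_1,\dots,a_{j_s}\}\cup\{d_t:\ t\le s\}.$$

Let $\pi H\in R^{n+1}$ list the masses which $H$ gives to the labels $0,\dots,n$. We have $H^s(b)=p_0^s$, and no point $d_t$ carries mass. As $\tau\to0$, we have $\pi H^s\to p^s$ and the mass of the label $*$ tends to zero.

Put $y_*^s=D(p^s)$, and prescribe the costs

$$c_s(x)=y^s_{\text{label}(x)}+\sigma(x)+r_s(x),\tag{14}$$

where

$$r_s(x)=\begin{cases}0&\text{if }x=a_{i_s}\text{ or }x=x^s,\\ u^{s+1}\cdot\big(f(a_{i_s})-f(q_l)\big)&\text{if }x=q_l\text{ and }s\text{ is a delay},\\ \xi_s&\text{if }x=b,\\ \tau&\text{otherwise.}\end{cases}$$

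Here $\xi_1=0$, and for $s\le N$ the number $\xi_{s+1}$ is defined by the equation

$$\int c_{s+1}\,d(\bar H^s-H^s)=y^{s+1}\cdot(e_{i_s}-p^s).\tag{15}$$

Its coefficient in (15) is $-p_0^s$, which is nonzero and independent of $\tau$. Without this term, the left side tends to the right side as $\tau\to0$. Therefore $\xi_{s+1}\to0$, and all the functions $r_s$ tend to zero.

**3. Operations (i) and (ii) with the costs (14).** For every $v\in V$,

$$L_s(b,u(v))\ge\tfrac12+\xi_s-\tfrac18>\tfrac14>\mu^s .$$

Thus $b$ is never a minimizer, and we omit it from the comparisons below.

*Ordinary steps.* Here $\mu^s=\mu_n(p^s)\le D(p^s)$. For both $u=u^s$ and $u=0$, equations (13) and (14) give

$$L_s(a_{i_s},u)\le\mu^s,\qquad L_s(x,u)\ge\mu^s+\tau-\tau^3\quad(x\ne a_{i_s}).$$

Taking $u=u^s$ shows that $a_{i_s}$ is the unique solution of (i). Taking $u=0$ shows that $[a_{i_s}]$ is the unique primal solution in (ii). It is strictly feasible, so complementary slackness forces the dual solution to be $0=u^{s+1}$.

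*Delays, operation (i).* By (13) and Lemma 4, $L_s(d_s,u^s)=\mu_n(p^s)<\mu^s$. At $a_{i_s}$ and at the points $q_l$, the value of $L_s(\cdot,u^s)$ is $\mu^s+O(\tau^2)$. At all other points it is at least $\mu_n(p^s)+\tau-\tau^3$. Hence $d_s$ is the unique solution.

*Delays, operation (ii).* The function $L_s(\cdot,u^{s+1})$ has the following values on $X_s$.

- At $a_{i_s},q_1,\dots,q_m$ it has the common value $\mu^s-\tau^3\,u^{s+1}\cdot\mathbf 1<\mu^s$, because $D(p^s)=\mu^s$.
- At every other point with a label in $\{1,\dots,j_s\}$ it is at least $\mu^s+\tau-\tau^3$.
- The remaining points are the $d_t$ with $t\le s$ and $j_t=j_s$. For these, $v^t$ is either zero or was chosen earlier at the current value of $j$. Thus $v^t\ne v^{s+1}$, and the value is at least $y^s_{j_s+1}+5\delta\ge\mu^s$.

The minimum is therefore attained exactly on the support of $\bar H^s$. Since $\int f\,d\bar H^s=0$, the pair $\bar H^s,u^{s+1}$ is optimal.

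For uniqueness, note that $f(a_{i_s}),f(q_1),\dots,f(q_m)$ are affinely independent. Any primal solution is supported on these $m+1$ points and satisfies $\int f\,dH=0$, because $u^{s+1}>0$. Any dual solution makes $L_s$ equal at these points. By affine independence, each of these conditions has only one solution.

**4. A functional with the prescribed derivatives.** Give $R^{n+1}\times R\times R^X$ the Euclidean norm $(\|p\|^2+\zeta^2+|H|^2)^{1/2}$, and define the linear map

$$Z(H)=\big(\pi H,\ H(\{q_1,\dots,q_m\}),\ H\big).$$

Add an index $s=0$ for comparison. Let $H^0\in G$ be uniform on $a_1,\dots,a_n$, and put $p^0=\pi H^0$ and $r_0=0$. By Lemma 4, the points $p^0,\dots,p^{N+1}$ are distinct. For $s=0,\dots,N+1$ take

$$Z^s=Z(H^s),\qquad F_s=\psi_1(p^s),\qquad g^s=\big(y(p^s)-\nabla\psi_2(\pi H^s),\ D(p^s),\ r_s\big),$$

where $g^s$ acts by the coordinate pairing.

As $\tau\to0$, we have $g^s\to(\nabla\psi_1(p^s),D(p^s),0)$. The left side of (12) tends to

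$$\psi_1(p^t)-\psi_1(p^s)-\nabla\psi_1(p^s)\cdot(p^t-p^s)\ge\tfrac14\|p^t-p^s\|^2 .$$

The derivative of $\psi_1$ has Lipschitz constant $\frac12+4$ with respect to $\|\cdot\|$. By Lemma 3, the limit of $\|g^t-g^s\|_*^2$ is therefore at most $(4.5^2+25^2)\|p^t-p^s\|^2$. For $s\ne t$ this is less than $650\|p^t-p^s\|^2$. Thus (12) holds with $\Lambda=1300$ when $\tau$ is small.

Let $F$ be the interpolating function, and define

$$\Psi(H)=F(Z(H))+\psi_2(\pi H)+\int\sigma\,dH .\tag{16}$$

This functional is convex when $\nu=1$. Its derivative is

$$f^0(x,H)=F'(Z(H))\,Z([x])+\nabla\psi_2(\pi H)\cdot\pi[x]+\sigma(x),$$

and so $f^0(x,H^s)=c_s(x)$ for $1\le s\le N+1$.

**5. Operation (iii).** By (7), $\psi_2(\pi\bar H^s-\pi H^s)>0$ for small $\tau$. Hence $\Psi$ is strictly convex on the segment from $H^s$ to $\bar H^s$, and $\alpha_s$ is unique.

The derivative along this segment at $\rho_s$ is the left side of (15). By the choice of $\rho_s$ in Algorithm 2, there are two cases. Either this derivative is zero, and then $\alpha_s=\rho_s\le\beta_s$. Or it is negative, and then $\rho_s=\beta_s<\alpha_s$. In both cases $\min\{\alpha_s,\beta_s\}=\rho_s$.

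By induction, Algorithm 1 follows the intended run. This proves statement 1.

**6. The accuracy reached.** Let $\nu=1$. Since $\psi(p^0)=1/(2n)$, Lemmas 3 and 4 give, as $\tau\to0$,

$$\Delta(H^{N+1})\ge\Psi(H^{N+1})-\Psi(H^0)\ \to\ \psi(p^{N+1})-\psi(p^0)\ge\frac1{4K+2}-\frac1{8K^2}>\frac\delta{100}.$$

Let $\nu=2$. Since $[a_n]\in G$, for every $s\le N+1$ we have

$$\Gamma(H^s)\ge\int c_s\,dH^s-c_s(a_n)\ \to\ y^s\cdot p^s-y_n^s\ge\frac{3\delta}{256}>\frac\delta{100}.$$

For small $\tau$, the quantities in statements 2 and 3 therefore exceed $\delta/100$.

**7. Normalization.** Each $Z([x])$ has norm at most $\frac32$, and the derivative of $\psi_2$ has Lipschitz constant $\frac32$. Thus $f^0(x,\cdot)$ has Lipschitz constant at most $\frac94(\Lambda+\frac32)<3000$ in total variation. Since $|c_1|\le2$, it follows that $|f^0|\le6002$.

Dividing $\Psi$ by $10^4$ gives A1 and A2. The multipliers are divided by the same number, and the run is otherwise unchanged. By (5), $K\le6002\,N^{2/(m-1+2\nu)}$. Statements 2 and 3 now hold with $c=10^{-10}$. ∎

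**Remark.** The constant $c$ does not depend on $m$. To guarantee an error of at most $\varepsilon$ on convex problems, Algorithm 1 thus needs at least $(c/\varepsilon)^{(m+1)/2}$ iterations. This is exponential in $m$ for any fixed $\varepsilon<c$.

**Remark.** The examples depend on $N$ and on the bounds $\beta_s$, and their linear programs are ill-conditioned when $\tau$ is small. Theorem 2 does not cover variants which choose $\beta_s$ adaptively or make several cuts at one distribution. The case $m=1$ is not treated here.

Other conditional gradient methods for convex problems with side constraints also use one minimization of type (i) per iteration. The method of Lan, Romeijn and Zhou [13], whose iterates need not be feasible, and the level method of Mazanti, Moquet and Pfeiffer [14] both stabilize the multipliers. Under their own assumptions they have rate $O(N^{-1/2})$ for every $m$. Theorems 1 and 2 show that taking the multipliers directly from the linear program gives a better exponent than $\frac12$ for $m=2$, the same exponent for $m=3$, and a worse one for every $m\ge4$.
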